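# Easy Steps, Long Runs: When Do Bandit Gaps Bound the Number of PAM Swaps?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning Around Medoids (PAM) is the standard heuristic for $k$-medoids clustering. BanditPAM reproduces each of its steps with $O(n\log n)$ distance evaluations when few candidates come close to the best one. Its guarantee for a whole run needs a second assumption, a constant cap on the number of swaps. We ask whether the first assumption makes the second unnecessary. Fix $k\ge2$, and suppose that at every step all but constantly many candidates trail the best by a normalized gap $\gamma$. For $\ell_1$, $\ell_2$ and cosine distance in arbitrary dimension, the worst-case number of swaps is $\exp(\Theta(1/\gamma^2))$, independently of $n$, so the cap can be removed. For general metrics it is $\Theta(n^{k-1})$, even when $\gamma$ is constant and the best candidate has a single close competitor. No other algorithm can shortcut these runs: under the randomized Strong Exponential Time Hypothesis, computing PAM's output on datasets with constant gaps requires exponent $k$, matching the $O(n^k\log n)$ time of uncapped BanditPAM.

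## 1 Introduction

In $k$-medoids clustering, we are given a dataset $\mathcal X$ of $n$ points and a dissimilarity $d$. We seek a set $\mathcal M\subset\mathcal X$ of $k$ medoids with small loss
$$L(\mathcal M)=\sum_{y\in\mathcal X}d(\mathcal M,y),\qquad d(\mathcal M,y)=\min_{x\in\mathcal M}d(x,y).$$
PAM [1] chooses $k$ medoids greedily and then repeats the best available swap until no swap helps. Even in the accelerated form of [2], one swap costs $\Theta(n^2)$ time.

Tiwari et al. [3] observed that each step of PAM is a best-arm identification problem. Their algorithm, BanditPAM, discards clearly inferior candidates after a few samples and evaluates the remaining ones exactly. When the gaps between arms are favorable, a step costs $O(n\log n)$. To obtain the same bound for the whole run, they cap the number of swaps $T$ at a constant, citing the empirical observation that $T=O(k)$.

One might expect the two assumptions to be linked, since large gaps suggest that PAM makes decisive moves. This leads to our question: *if every step of PAM is easy for the bandit, must the whole run be easy?*

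**Additional related work:** BanditPAM extends a bandit algorithm for a single medoid [4]. BanditPAM++ [5] saves a factor of $k$ per swap and reuses distances across steps. These works address the cost of the steps and not their number.

Swap local search is tightly PLS-complete for the $p$-median problem [6] and for weighted discrete $k$-means [7]. This yields exponentially long runs and PSPACE-hardness of finding their endpoints. Those constructions let the number of centers grow with the input and guarantee no gaps, so they do not apply to the fixed-$k$ regime of [3]. Recent parameterized results on local search [8] concern the number of distinct weights and the distance to a local optimum. Short runs are known if one ignores small improvements [9], which changes the output, or if the optimal clustering is stable under perturbation [10].

Several of our ingredients have precedents. The counting argument in Theorem 1(a) is the usual one for best responses in potential games [11], and Theorem 1(c) uses a case of Sudakov's covering bound. Long induced paths in products of complete graphs are classical [12]. Our task is to make one the trajectory of a $k$-medoids instance with linearly many points and constant gaps. For this we use fingerprints of sums, as in multiparty communication [13]. Our conditional lower bound uses the algebraic-geometry version of the distributed PCP technique [14, 15, 16].

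**Contributions:** Suppose that at most $r$ arms per step are within $\gamma$ of the best, counting the best itself. For fixed $k\ge2$, small $\gamma$ and large $n$, we determine the worst-case number of swaps:

| | $r=1$ | constant $r\ge2$ |
|---|---|---|
| $\ell_1$, $\ell_2$, cosine | $O(1/\gamma)$ | $\exp(\Theta(1/\gamma^2))$ |
| general metrics | $O(1/\gamma)$ | $\Theta(n^{k-1})$ |

Thus constant gaps justify a constant cap for all three vector distances used in [3]. In general metrics, one close competitor permits runs of the greatest order possible on any dataset. On such inputs PAM takes $\Omega(n^{k+1})$ time, the cost of trying every set of $k$ medoids.

We also show that this cost is inherent in reproducing PAM's answer. Despite constant gaps, every algorithm needs $\Omega(n^2)$ distance evaluations and, conditionally, running-time exponent $k$.

## 2 Preliminaries

Throughout, $k\ge2$ is fixed and implicit constants may depend on it. Data points are indexed and may coincide. Dissimilarities lie in $[0,\Lambda]$, where $\Lambda=\max d>0$.

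A dissimilarity has *negative type* if $d(x,y)=\|\phi(x)-\phi(y)\|_2^2$ for some map $\phi$ into a Euclidean space. This covers $\ell_1$ and $\ell_2$ distance [17], as well as cosine and squared Euclidean distance.

### 2.1 PAM and its gaps

**BUILD** starts from the empty set and, $k$ times, adds the point that gives the smallest loss. **SWAP** finds the exchange of a medoid and a non-medoid that gives the smallest loss. It performs this exchange if the loss strictly decreases, and stops otherwise. Ties are broken by a fixed rule. We impose no cap and write $T$ for the number of swaps performed.

A *step* is any of these searches, including the final unsuccessful one. Its *arms* are the medoid sets that it compares. If $\mathcal M^*$ is the best arm, the *gap* of an arm $\mathcal M$ is
$$\Delta(\mathcal M)=\frac{L(\mathcal M)-L(\mathcal M^*)}{n\Lambda}.$$

**Definition.** For $0<\gamma\le1$, a dataset is *$(r,\gamma)$-separated* if, at every step of PAM, at most $r$ arms have gap less than $\gamma$.

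### 2.2 Uncapped BanditPAM

We use the successive elimination procedure of [3] with Hoeffding intervals in place of estimated variances. A pull of arm $\mathcal M$ returns $d(\mathcal M,y)$ for a uniformly random $y\in\mathcal X$. After $t$ pulls the confidence radius is $\Lambda\sqrt{(k+2)\ln n/t}$. Arms that survive $n$ pulls are evaluated exactly, as is the winner. A constant-factor upper bound on $\Lambda$ suffices, and for metrics or negative type one row of distances provides it.

By Theorem 1(a) below, PAM's run involves $O(n^{k+1})$ intervals. Each fails with probability at most $2n^{-2(k+2)}$. When all hold, an arm of gap $\Delta$ is discarded after $O(\Delta^{-2}\log n)$ pulls. Hence, with probability $1-o(1)$, uncapped BanditPAM returns PAM's output on an $(r,\gamma)$-separated dataset in time
$$O\big((T+1)\,n\,(r+\gamma^{-2}\log n)\big).\tag{1}$$
This is the per-step analysis of [3], summed over the run.

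## 3 Tracks

Our lower bounds confine PAM to a long path. The loss decreases very slowly along the path and rises sharply off it. We first describe such paths abstractly.

### 3.1 From tracks to datasets

Let $V_1,\dots,V_k$ be disjoint sets of *labels*, with union $V$ of size $N$. A *state* is an element of $V_1\times\dots\times V_k$. Two states are *neighbors* if they differ in exactly one coordinate. A *check* colors each $V_i$ with at most $A$ colors, and accepts or rejects a state according to its $k$ colors.

A *track* consists of a set of *legal* states, a legal start $s$, and an injective integer-valued *clock* $\Theta$ on the legal states, subject to three conditions.

- **(T1)** Each legal state has between $1$ and $r$ legal neighbors. The start is the only legal state beginning with $s_1,\dots,s_{k-1}$.
- **(T2)** There are $D\ge1$ checks such that each legal state passes all of them and each illegal state fails at least $D/4$.
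- **(T3)** Each $V_i$ is divided into at most $A$ *types*. For every tuple $\sigma$ of types there are integer-valued functions $\theta_{\sigma,i}$ such that $\Theta(x)=\sum_i\theta_{\sigma,i}(x_i)$ on the legal states of type $\sigma$.

The *descent* starts at $s$ and moves to the legal neighbor of least clock value for as long as this lowers the clock.

**Lemma 1.** *For every track there are two datasets containing $V$ on which BUILD returns $s$ and SWAP follows the descent. With constants depending only on $k$ and $A$:*

*(a) The first is an $(r,\Omega(1))$-separated metric with $n=O(N+D)$ points and all distances between distinct points in $[1,2]$.*

*(b) The second is an $(r,\Omega(D^{-1/2}))$-separated Euclidean dataset with $n=\Theta(ND)$ points in dimension $O(D)$. At each step, all but at most $N$ arms have gap $\Omega(1)$.*

### 3.2 A track of maximal order

We let $k-1$ medoids hold the coordinates of a point that winds through a grid. The last medoid holds a checksum, which must stay within one of the sum of the coordinates. This forbids long jumps, and it can be tested with constantly many colors.

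**Lemma 2.** *For every positive multiple $R$ of $4$ there is a track with $r=2$, $A=48k$, $N=\Theta(R)$ and $D=O(\log R)$ whose descent makes at least $(R/2)^{k-1}$ moves.*

## 4 Analysis of the Number of Swaps

We begin with the upper bounds. All proofs are in the Appendix.

**Theorem 1.**

*(a) On every dataset, $T\le\binom n{k-1}$.*

*(b) On every $(1,\gamma)$-separated dataset, $T\le2/\gamma+1$.*

*(c) On every $(r,\gamma)$-separated dataset of negative type,*
$$T\le\big((r+k)\,e^{131/\gamma^2}\big)^{k-1}.$$

The idea behind (c) is that a point can win a separated step only if few other points behave like it. Under negative type there are only $e^{O(1/\gamma^2)}$ distinguishable behaviors, whatever the dimension. By (1), uncapped BanditPAM then takes $O(n\log n)$ time in total when $r$ and $\gamma$ are constant.

Lemmas 1 and 2 show that the exponent in (a) and the dependence on $\gamma$ in (c) are both necessary.

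**Theorem 2.** *There are constants $c_k,\gamma_k>0$ such that the following hold for all sufficiently large $n$.*

*(a) Some $(2,\gamma_k)$-separated metric dataset of at most $n$ points has $T\ge c_kn^{k-1}$.*

*(b) For every $\gamma\le\gamma_k$, some $(2,\gamma)$-separated Euclidean dataset of at most $n$ points in dimension $O(\log n)$ has*
$$T\ge c_k\min\{e^{c_k/\gamma^2},\ n/\log n\}^{k-1}.$$

*In both cases each step has bandit cost $O(n\log n)$.*

A long trajectory does not by itself make the endpoint hard to find. Our last result concerns arbitrary algorithms. We say that an algorithm *reproduces PAM* on a class of datasets if it returns PAM's output with probability at least $2/3$ on every member. It may behave arbitrarily on other inputs.

The randomized Strong Exponential Time Hypothesis (SETH) asserts that for every $\varepsilon>0$ there is a clause width for which satisfiability on $\nu$ variables has no bounded-error $O(2^{(1-\varepsilon)\nu})$-time algorithm.

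**Theorem 3.**

*(a) For some constant $\gamma>0$, reproducing PAM on $(2,\gamma)$-separated metric datasets requires $\Omega(n^2)$ distance evaluations in the worst case.*

*(b) Assume randomized SETH. For every $\delta>0$ there is $\gamma>0$ such that no $O(n^{k-\delta})$-time algorithm reproduces PAM on $(3,\gamma)$-separated metric datasets.*

By (1) and Theorem 1(a), uncapped BanditPAM takes $O(n^k\log n)$ time on these classes, so the exponent in (b) is exact.

**Remark 1:** In Theorem 2, each state before the last admits exactly one improving swap. The bounds therefore hold for every rule that selects improving swaps after BUILD.

**Remark 2:** Theorem 2(b) transfers to $\ell_1$ and cosine distance, in higher dimension. A finite Euclidean metric is an $\ell_1$ metric, and hence a sum of cut metrics with weights $w_S\ge0$ [17]. Give each point the coordinates $\pm\sqrt{w_S}$, according to its side of each cut. The resulting cosine distance is proportional to the original metric.

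## 5 Discussion and Conclusions

Whether easy steps make an easy run depends on the geometry. Under negative type, constant gaps leave only boundedly many points that can ever be medoids. A general metric can have linearly many such points, and PAM can visit $\Theta(n^{k-1})$ combinations of them. In Euclidean space, polynomially long runs first become possible when $\gamma$ falls to order $1/\sqrt{\log n}$.

Tiwari et al. [3] suggested that a cache of $O(n\log n)$ distances might serve all steps of a run. Theorem 3(a) shows that, in general metrics, this fails without the cap even when each step costs $O(n\log n)$. Our results do not conflict with their capped guarantee.

We have not optimized the dependence on $k$, and the constants in our lower bounds deteriorate exponentially with it. We also leave open whether Theorem 3(b) holds with $r=2$ when $k\ge3$.

# Appendix

## A Proof of Theorem 1

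Let $\mathcal M_t$ be the medoid set after $t$ swaps.

**(a)** Put $\mathcal K_t=\mathcal M_{t-1}\cap\mathcal M_t$. Swap $t$ is both best and improving, so
$$L(\mathcal M_t)=\min_{x\notin\mathcal K_t}L(\mathcal K_t\cup\{x\}).$$
The losses strictly decrease, so the $(k-1)$-sets $\mathcal K_t$ are distinct. If $W$ is the set of points that are ever medoids, it follows that
$$T\le\binom{|W|}{k-1}.\tag{2}$$

**(b)** For $1\le t<T$, the step at $\mathcal M_t$ has $\mathcal M_{t+1}$ as its best arm and $\mathcal M_{t-1}$ as another arm. Hence $L(\mathcal M_{t-1})-L(\mathcal M_{t+1})\ge\gamma n\Lambda$. All losses lie in $[0,n\Lambda]$, so $\lfloor T/2\rfloor\le1/\gamma$.

**(c)** Scale so that $\Lambda=1$, and translate $\phi$ so that some data point maps to $0$. Then $\|\phi(x)\|\le1$ for all $x$. Let
$$S=\Big(\frac1n\sum_y\phi(y)\phi(y)^\top\Big)^{1/2}.$$
Its eigenvalues $s_i$ satisfy $\sum_i s_i^2\le1$. Expanding the squares and applying Cauchy–Schwarz gives
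$$\frac1n\sum_y|d(x,y)-d(x',y)|\le\big|\|\phi(x)\|^2-\|\phi(x')\|^2\big|+2\|S\phi(x)-S\phi(x')\|.\tag{3}$$

Let $\zeta=\gamma/8$ and $I=\{i:s_i\ge\zeta\}$. The projection of $S\phi(x)$ onto the eigendirections in $I$ lies in the ellipsoid $E$ with semi-axes $(s_i)_{i\in I}$. The remaining component has norm at most $\zeta$.

Take a maximal $\zeta$-separated subset of $E$ as a net. Since $E$ contains the ball of radius $\zeta$, the open balls of radius $\zeta/2$ around the net points are disjoint and lie in $\frac32E$. Comparing volumes, and using $3t\le e^{2t^2}$ for $t\ge1$, the net has size at most
$$\prod_{i\in I}\frac{3s_i}{\zeta}\le e^{2/\zeta^2}=e^{128/\gamma^2}.$$

Divide $[0,1]$ into $\lceil8/\gamma\rceil\le e^{3/\gamma^2}$ intervals of length at most $\zeta$. Partition $\mathcal X$ into cells according to the nearest net point and the interval containing $\|\phi(x)\|^2$. There are at most $e^{131/\gamma^2}$ cells. Within a cell, $\|S\phi(x)-S\phi(x')\|\le2\sqrt2\,\zeta$, so the right side of (3) is at most $7\zeta<\gamma$.

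Suppose $x$ becomes a medoid at some step. Every current non-medoid $x'$ in its cell gives an arm, obtained from the best arm by using $x'$ in place of $x$. By (3), that arm has gap less than $\gamma$. The cell therefore contains at most $r+k$ points. Thus $|W|\le(r+k)e^{131/\gamma^2}$, and (2) completes the proof. ∎

## B Proof of Lemma 1

### B.1 A table of costs

Fix any $\tau\in(0,1/8]$. We construct a set $J$ of *clients*, with $D\le|J|=O(D)$, and costs $a:V\times J\to[0,1]$. The function
$$F(\mathcal M)=\sum_{j\in J}\min_{x\in\mathcal M}a(x,j),\qquad F(\emptyset)=|J|,$$
will have the following properties.

- **(F1)** On legal states, $F$ is an increasing affine function of $\Theta$ with values in $[0,\tau]$.
- **(F2)** On illegal states, $F\ge D/4$.
- **(F3)** For $l<k$ and $x\in V_l\setminus\{s_l\}$, we have $F(s_1,\dots,s_{l-1},x)\ge F(s_1,\dots,s_l)+D$.

*Check clients.* For each check and each color tuple that it rejects, create one client. A label in $V_i$ has cost $1$ if its color is the $i$th entry of the tuple, and cost $0$ otherwise. On a state, these clients together contribute the number of failed checks.

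*Clock clients.* Apply one common increasing affine map to all the $\theta_{\sigma,i}$ so that their values lie in $[0,\tau/k]$. Create a client for each pair $(\sigma,i)$. A label $x\in V_{i'}$ has cost $0$ if its type is not $\sigma_{i'}$. Otherwise its cost is $\theta_{\sigma,i}(x)$ when $i'=i$, and $1$ when $i'\ne i$. On a state of type $\sigma$, the clock clients together contribute $\sum_i\theta_{\sigma,i}(x_i)$.

*Start clients.* Let $Q\le(D+k)A^k$ be the number of clients so far. For each $i<k$, create $Q+D$ clients with cost $0$ on $\{s_i\}\cup V_k$ and cost $1$ elsewhere. They contribute nothing on states, so (F1) and (F2) hold. They contribute $Q+D$ more to the left side of (F3) than to $F(s_1,\dots,s_l)$. The other clients can offset at most $Q$ of this, which proves (F3).

In both datasets each client will have $w$ copies. Put
$$m=w|J|,\qquad \beta=\frac{D}{8|J|}=\Omega(1),\qquad\text{so that }\ wD/8=\beta m.$$

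Call an arm *regular* if it adds a label of $V_l$ in BUILD step $l$, or exchanges two labels of the same group in SWAP. By (T1) and (F1)–(F3), minimizing $F$ over regular arms first builds $s$ and then follows the descent. At each step, all but at most $r$ regular arms exceed the minimum of $F$ by at least $D/8$. During BUILD, all but one do.

It remains to make $L$ follow $F$ on regular arms and to make the irregular arms much worse. In the calculations below we assume, inductively, that all earlier steps chose regular arms.

### B.2 The metric dataset

Let $w=\lceil3N/|J|\rceil$. The points are the labels, the $m$ client copies, and $B_i=3m(k+1-i)$ *anchors* for each group $i$. Thus $n=\Theta(m)=O(N+D)$.

A label $x$ is at distance $1+a(x,j)$ from each copy of client $j$, and at distance $1$ from the anchors of its own group. All other distances between distinct points are $2$. These distances lie in $[1,2]$, so they form a metric.

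For $1\le|\mathcal M|\le k$,
$$2n-L(\mathcal M)=\sum_{i:\,\mathcal M\cap V_i\ne\emptyset}B_i+\big(m-wF(\mathcal M\cap V)\big)+e(\mathcal M).$$
Here $e(\mathcal M)$ collects the savings at labels and the additional savings at the medoids themselves. It satisfies $0\le e(\mathcal M)\le N+2k\le m$, and it equals $2|\mathcal M|$ when $\mathcal M\subset V$.

The last two terms sum to a number in $[0,2m]$. The first term is smaller by at least $3m$ for an irregular arm than for a regular one. Every irregular arm is therefore worse than every regular arm by at least $m$.

On the regular arms of a step, $L=wF+\text{const}$. So PAM builds $s$ and follows the descent, and all but at most $r$ arms per step have gap at least $\beta m/(2n)=\Omega(1)$. This proves (a).

### B.3 The Euclidean dataset

Here the distances between labels vary, and this could overwhelm the clock. We cancel their effect with $k$ *balancing clients*.

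Let $J'=J\sqcup\{1,\dots,k\}$. For a vector $\lambda\in[0,1]^V$ to be chosen below, set $a(x,i)=\lambda(x)$ if $x\in V_i$, and $a(x,i)=1$ otherwise. Put
$$\eta=\frac1{8\sqrt{|J'|}},\qquad w=\Big\lceil\frac{16kN}{\beta}\Big\rceil,\qquad \rho=\frac{\sqrt{37}}2,\qquad\alpha=\frac{\sqrt5}2.$$
Since $|J|/\sqrt{|J|+k}\ge1/k$, we have $\eta\beta m\ge2N$.

Take mutually orthonormal vectors $c_0,\dots,c_k$, $f_i,f_i'$ for $1\le i\le k$, $e_j$ for $j\in J'$, and $g$. Define
$$\omega(x,j)=-\rho\eta\,a(x,j)-\tfrac12\eta^2a(x,j)^2,$$
$$v(x)=\sum_{j\in J'}\omega(x,j)e_j+\Big(\tfrac14-\sum_{j\in J'}\omega(x,j)^2\Big)^{1/2}g.$$
The square root is defined because $|\omega(x,j)|\le4\eta$, and $\|v(x)\|=1/2$. Place the points as follows.

- A label $x\in V_i$ lies at $2c_i+v(x)$.
- A client $j$ lies at $2c_0+e_j$. It has $w$ copies if $j\in J$, and $m$ copies if it is a balancing client.
- Group $i$ has four anchor locations, $2c_i\pm f_i$ and $2c_i\pm f_i'$. Each holds $B_i=(2k-i)B$ points, where $B=18(k+2)m$.

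Then $n=\Theta(m)=\Theta(ND)$, the dimension is $O(D)$, and $\Lambda<5$. The squared distance from label $x$ to client $j$ is $\rho^2-2\omega(x,j)$, so the distance is exactly $\rho+\eta\,a(x,j)$.

*Choice of $\lambda$.* For $x\in V_i$ let $U_\lambda(x)=\sum_{y\in V_i}\|v(x)-v(y)\|$, which lies in $[0,N]$. The map $\lambda\mapsto1-U_\lambda/(\eta m)$ is continuous from $[0,1]^V$ to itself. By Brouwer's theorem it has a fixed point, which we take as $\lambda$. Thus
$$\eta m\lambda(x)+U_\lambda(x)=\eta m\qquad\text{for all }x\in V.\tag{4}$$

*Regular arms.* Let $\mathcal M=\{x_1,\dots,x_l\}$ with $x_i\in V_i$. Labels in the same group are at distance at most $1$, while labels in different groups are at distance in $[\sqrt8,3]$. For $i\le l$, the medoid $x_i$ is therefore closest to every label of $V_i$. It is also closest to balancing client $i$. By (4), the combined cost of these points does not depend on $x_i$.

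The costs of the anchors and of the other balancing clients depend only on $l$. Hence
$$L(\mathcal M)=\text{const}_l+\eta wF(\mathcal M)+Z(\mathcal M),$$
where $Z(\mathcal M)\in[0,N]$ comes from the labels in groups beyond $l$, and $Z=0$ when $l=k$. A difference of at least $D/8$ in $F$ gives a difference of at least $\eta\beta m-N\ge\eta\beta m/2$ in $L$. This is a gap of $\Omega(D^{-1/2})$.

*Irregular arms.* Consider BUILD step $l$, or the swaps that remove the medoid of group $l$. Call a group *unserved* if it has no retained medoid. Group $l$ has the largest $B_i$ among the unserved groups.

An anchor of group $i$ is at distance $\alpha$ from the labels of $V_i$, at distance $\rho$ from other labels, and at distance $\sqrt{10}>\rho$ from clients and from anchors of other groups. Its distances to the four anchor locations of its own group sum to $2+2\sqrt2>4\alpha+\frac13$.

Measure the saving in anchor cost against a baseline of $\alpha$ per served anchor and $\rho$ per unserved anchor. The possibilities are:

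| Entering point | Saving |
|---|---|
| label of $V_l$ | exactly $4(\rho-\alpha)B_l$ |
| label of another unserved group | at most $4(\rho-\alpha)(B_l-B)$ |
| anchor of an unserved group | at most $\big(4(\rho-\alpha)-\frac13\big)B_l$ |
| anchor of a served group | at most $2\alpha B_l$ |
| any other point | at most $0$ |

Since $4(\rho-\alpha)>7$ and $2\alpha<3$, an irregular arm pays at least $B/3$ more on anchors than a regular arm. There are at most $(k+2)m$ other points, each with cost in $[0,5]$. The irregular arm is therefore worse by at least $B/3-5(k+2)m\ge m$, which is a gap of $\Omega(1)$. Each step has at most $N$ regular arms, so (b) follows. ∎

## C Proofs of Lemma 2 and Theorem 2

### C.1 Proof of Lemma 2

*A path in the grid.* Define paths $P_h$ in $\{0,\dots,R\}^h$ recursively, starting from the one-point path $P_0$. In $P_h$, the last coordinate $u_h$ runs from $0$ to $R$. In layer $u_h$, the other coordinates

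- traverse $P_{h-1}$ forward if $u_h\equiv0\pmod4$;
- take only its last point if $u_h\equiv1$;
- traverse it backward if $u_h\equiv2$;
- take only its first point if $u_h\equiv3$.

This path runs from $(0,\dots,0)$ to $(R,\dots,R)$. Let the type of a coordinate record its residue modulo $4$, whether it equals $0$, and whether it equals $R$. There are at most six types. Induction on $h$ gives three properties.

- **(P1)** The path contains every point with even coordinates. Any two of its points that are adjacent in the grid are consecutive on it.
- **(P2)** The types of $u$ determine whether $u$ is on the path. If it is, they determine the existence and directions of its incoming and outgoing edges.
- **(P3)** The position $\mathrm{pos}(u)$ along the path is affine on each type class, and $2\,\mathrm{pos}$ has integer coefficients there.

For (P1), an odd layer contains a single point, whose grid neighbors in the adjoining layers are its predecessor and successor. For (P2), the path changes layer exactly at the endpoints of $P_{h-1}$, which types identify. For (P3), let $P_{h-1}$ have $H$ points, and write $u'$ for the first $h-1$ coordinates. In an even layer the position is $(H+1)u_h/2$ plus either $\mathrm{pos}(u')$ or $H-1-\mathrm{pos}(u')$. In an odd layer it is $(H+1)(u_h-1)/2+H$.

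*Legal states.* Now set $h=k-1$ and $P=P_h$. Let $V_1,\dots,V_h$ be copies of $\{0,\dots,R\}$, and let $V_k$ be a copy of $\{0,\dots,hR-1\}$. Write $|u|=\sum_i u_i$, and give an edge $\{u,u'\}$ of $P$ the *level* $\min(|u|,|u'|)$. A state $(u,z)$ is legal if $z$ is the level of an edge of $P$ at $u$. In particular, legality implies $|u|\in\{z,z+1\}$.

If $P=(u^0,u^1,\dots)$ has successive edge levels $z_1,z_2,\dots$, the legal states are
$$(u^0,z_1),\ (u^1,z_1),\ (u^1,z_2),\ (u^2,z_2),\ \dots\tag{5}$$
with immediate repetitions removed. Consecutive states in this list are neighbors.

Conversely, two legal neighbors that share $u$ are consecutive in (5). If two legal neighbors share $z$, their coordinate sums must be $z$ and $z+1$, so their grid points are adjacent. By (P1), these points form an edge of $P$, and its level is $z$. The two states are again consecutive. Thus (T1) holds with $r=2$ and $s=(u^0,z_1)$.

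*Clock.* Let the type of $z$ be its parity, and put
$$\Theta(u,z)=-2\,\mathrm{pos}(u)-\mathbf 1[z\text{ is the level of the edge leaving }u].$$
This strictly decreases along (5). The types determine $b=(|u|-z)\bmod2$. On a legal state, the indicator is $1$ exactly when the outgoing edge increases $|u|$ and $b=0$, or decreases $|u|$ and $b=1$. So (T3) follows from (P2) and (P3).

The descent traverses all of (5). By (P1), it makes at least $(R/2+1)^h-1\ge(R/2)^h$ moves.

*Checks.* Call a state *admissible* if $u\in P$ and some edge of $P$ at $u$ leads to a larger coordinate sum (when $b=0$) or to a smaller one (when $b=1$). This depends only on types. A state is legal if and only if it is admissible and the integer $Y=|u|-z-b$ is zero. Note that $|Y|\le hR$.

Choose a prime $p$ with $hR<p\le2hR$, and divide $\mathbb R/\mathbb Z$ into $8k$ equal arcs. We define one check for each $t\in\mathbb Z_p$. It colors $u_i$ by its type and the arc containing $tu_i/p$. It colors $z$ by its type and the arc containing $-tz/p$. It accepts if the state is admissible and the sum of the $k$ arcs contains $tb/p$.

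Each check uses at most $48k$ colors, and legal states always pass. The sum of the arcs has length $1/8$, so acceptance implies that $tY/p$ is within $1/8$ of an integer. When $Y\ne0$, this happens for at most $p/4+1\le p/2$ values of $t$. Every illegal state therefore fails at least half of the $p$ checks.

Finally, sample $D$ of these checks independently. By Hoeffding's inequality, a given illegal state fails fewer than $D/4$ of them with probability at most $e^{-D/8}$. There are $O(R^k)$ states, so some sample of size $D=O(\log R)$ satisfies (T2). ∎

### C.2 Proof of Theorem 2

Apply Lemma 1 to the track of Lemma 2. The metric dataset has $\Theta(R)$ points and is $(2,\Omega(1))$-separated. This gives (a), with per-step cost $O(n\log n)$.

The Euclidean dataset has $O(R\log R)$ points and is $(2,c/\sqrt{\ln R})$-separated for some $c>0$. For a small constant $c'$, let $R$ be the largest multiple of $4$ not exceeding
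$$\min\{e^{c^2/\gamma^2},\ c'n/\log n\}.$$
This is at least $4$ when $\gamma_k$ is small and $n$ is large, and the bound in (b) follows.

In each step of this dataset, at most two arms cost $O(n)$ each, at most $N$ arms cost $O(D\log n)$ each, and the rest cost $O(\log n)$ each. Since $ND=O(n)$, the total is $O(n\log n)$. ∎

## D Proof of Theorem 3

### D.1 Distance evaluations

Take the metric dataset of Theorem 2(a) with $\tau=1/(8w)$. The losses of any two legal states then differ by at most $1/8$.

Choose a label $x\in V_1\setminus\{s_1\}$ and an anchor $y$ of group $1$, and raise $d(x,y)$ from $1$ to $2$. The result is still a metric, and every loss changes by at most $1$. Among states, those containing $x$ increase in loss by exactly $1$ and the others are unchanged.

For large $n$, BUILD is unaffected, and illegal or irregular arms remain worse by $\Omega(n)$. The original run uses every label of $V_1$. The modified run follows it until $x$ would first enter, and stops there. The modified dataset is thus $(2,\Omega(1))$-separated and has a different output.

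An algorithm that succeeds with probability $2/3$ on both datasets must evaluate $d(x,y)$ with probability at least $1/3$ on the original one. There are $RB_1=\Omega(n^2)$ choices of $(x,y)$. Summing over them proves (a).

### D.2 Running time

For $k=2$, part (b) follows from (a). Assume $k\ge3$ and, without loss of generality, $\delta\le1$. We use two known tools.

**Unique sparse satisfiability.** The isolation lemma [18] and the sparsification lemma [19] give the following consequence of randomized SETH. For each $\varepsilon>0$ there is a constant $C$ such that no bounded-error $O(2^{(1-\varepsilon)\nu})$-time algorithm decides satisfiability of CNF formulas with $\nu$ variables, at most $C\nu$ clauses and at most one satisfying assignment. Fix such a $C$ for $\varepsilon=\delta/(4k)$.

**Codes for products.** Fix a prime $q>8k$ and let $\mathbb F=\mathbb F_{q^2}$. For every sufficiently large $\kappa$, one can construct in polynomial time:

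- a linear map $E:\mathbb F^\kappa\to\mathbb F^{\kappa'}$, with $\kappa'=O_q(\kappa)$, whose first $\kappa$ output coordinates repeat its input;
- a linear code $\mathcal C\subset\mathbb F^{\kappa'}$, of dimension at most $18k^2\kappa$ and relative distance at least $1/2$, that contains every coordinatewise product of $k$ words in the image of $E$.

To obtain these parameters, recall that level $e$ of the Garcia–Stichtenoth tower [20] has genus at most $q^e$ and at least $(q-1)q^e$ rational places besides $P_\infty$. Its one-point codes can be constructed in polynomial time [21]. Choose the least $e$ with $\kappa':=(q-1)q^e\ge4k\kappa$, so that $q^e\le8k\kappa$. Put $\ell=\kappa+2q^e$, which satisfies $k\ell\le\kappa'/2$.

By Riemann–Roch, the code of the divisor $\ell P_\infty$ has dimension at least $\kappa$. A $\kappa$-dimensional subcode in systematic form gives $E$, after reordering coordinates. The code of $k\ell P_\infty$ has dimension at most $k\ell+1\le18k^2\kappa$ and distance at least $\kappa'-k\ell$. It serves as $\mathcal C$.

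*Encoding the formula.* This part follows [15, 16]. Pad with variables fixed by unit clauses so that $k$ divides $\nu$. Split the variables into $k$ equal blocks, and number the assignments of each block $1,\dots,K$, where $K=2^{\nu/k}$.

Arrange the clauses in $q-1$ rows and $\kappa=C\nu/(q-1)+O(1)$ columns. For an assignment $y_i$ of block $i$, let $o_{i,a}(y_i)\in\{0,1\}^\kappa$ mark the clauses of row $a$ that $y_i$ does not satisfy. Unused positions receive $0$. Define
$$G(y_1,\dots,y_k)=\sum_{a=1}^{q-1}\ \prod_{i=1}^kE\big(o_{i,a}(y_i)\big)\ \in\ \mathcal C.$$
Each of its first $\kappa$ coordinates counts, modulo $q$, the violated clauses in one column. These counts are less than $q$. So $y$ satisfies the formula if and only if $G(y)$ belongs to
$$\mathcal C_0=\{\mu\in\mathcal C:\mu_1=\dots=\mu_\kappa=0\}.$$
We have $|\mathcal C_0|\le q^{36k^2\kappa}$. Since $(\log q)/(q-1)\to0$, we can fix $q$, depending only on $k$, $C$ and $\delta$, so that $|\mathcal C_0|\le K^{\delta/(2k)}$ for large $\nu$.

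*A track with an exit.* Take the track of Section C.1 with $R=2K$, retaining all $p$ checks. Add to $V_k$ an *exit label* $(y_k,\mu)$ for every $y_k\in\{1,\dots,K\}$ and $\mu\in\mathcal C_0$. All exit labels share one new type. Declare the state $(u,(y_k,\mu))$ legal if
$$u=(2y_1,\dots,2y_{k-1})\ \text{ with }1\le y_i\le K,\qquad\text{and}\qquad G(y_1,\dots,y_k)=\mu.$$
There is exactly one legal exit state if the formula is satisfiable, and none otherwise. Give it a fixed clock value below all others, which preserves (T3).

If the legal exit state exists, its legal neighbors are the one or two states $(u,z)$ with the same $u$. These exist by (P1). Since $u\ne0$, condition (T1) holds with $r=3$. The original descent visits every even grid point, and the new descent takes the exit as soon as it is available. It therefore ends with an exit label if and only if the formula is satisfiable.

For (T2), use one check for each pair $(t,j)\in\mathbb Z_p\times\{1,\dots,\kappa'\}$. Its colors refine those of check $t$. A label that represents an assignment $y_i$ also records the $q-1$ symbols $E(o_{i,a}(y_i))_j$, and an exit label further records $\mu_j$. The number of colors depends only on $k$ and $q$.

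On a state without an exit label, the new check acts as check $t$. On a state with an exit label, it accepts if all $u_i$ are even and nonzero and $G(y)_j=\mu_j$. The colors determine both conditions. Since $\mathcal C$ has relative distance at least $1/2$, every illegal state fails at least half of the checks.

*Conclusion.* This track has $N=O(K^{1+\delta/(2k)})$ and $D=O(K\nu)$. Lemma 1(a) gives a $(3,\gamma)$-separated metric dataset with $n=O(K^{1+\delta/(2k)})$, where $\gamma>0$ does not depend on the formula or on $\nu$.

The construction is explicit. All distances are rationals with $O(\log n)$ bits, and the distance table can be written in time $n^2\,\mathrm{poly}(\nu)$. Since $k-\delta\ge2$, an $O(n^{k-\delta})$-time algorithm that reproduces PAM would decide the formula in time
$$K^{(1+\delta/(2k))(k-\delta)}\,\mathrm{poly}(\nu)\le2^{(1-\delta/(2k))\nu}\,\mathrm{poly}(\nu).$$
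This contradicts the choice of $C$. ∎
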